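\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}

\def\da{\mathrm{da}}
\def\dd{\mathrm{dd}}
\def\V{\mathrm{V}}
\def\des{\mathrm{des}}
\def\ides{\mathrm{ides}}
\def\asc{\mathrm{asc}}
\def\inv{\mathrm{inv}}
\def\lmi{\mathrm{lmi}}
\def\rmi{\mathrm{rmi}}
\def\lma{\mathrm{lma}}
\def\rma{\mathrm{rma}}
\def\S{\mathfrak{S}}
\def\a{\alpha}
\def\b{\beta}
\def\eps{\varepsilon}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\begin{document}

\title[Zeros and symmetry of the $q$-Stirling-Eulerian polynomials]{Real zeros and a hidden symmetry of the $q$-Stirling-Eulerian polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Stirling-Eulerian polynomials of Carlitz and Scoville were refined by Ji, who added valleys, double ascents and double descents, and by Dong, Lin and Pan, who added inversions. We ask how much of the structure of the original polynomials survives. We prove that, for all positive values of the other parameters, the polynomials of Dong, Lin and Pan have simple, negative and interlacing zeros, both as descent polynomials and as peak polynomials. We also prove that descents and inverse descents are equidistributed on the permutations with a given number of inversions and given numbers of records of all four kinds, which adds two statistics to a theorem of Jin. Both results rest on a Seidel-type triangle obtained from a $q$-difference equation.
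\end{abstract}

\maketitle

\section{Introduction}

Dong, Lin and Pan~\cite{DLP} found a product formula for the generating function of the $q$-Stirling-Eulerian polynomials, in which $q$ marks inversions. At $q=1$ these polynomials have two properties that such a formula does not reveal: their zeros are real, and they do not change when right-to-left maxima are traded for left-to-right minima. Do these properties survive when inversions are counted? We show that both do, and that each is a special case of a stronger statement. Let us first fix the notation.

Write $\S_n$ for the set of permutations $\sigma=\sigma_1\cdots\sigma_n$ of $[n]:=\{1,\ldots,n\}$. We denote by $\asc(\sigma)$, $\des(\sigma)$ and $\inv(\sigma)$ the numbers of ascents, descents and inversions of $\sigma$, and put $\ides(\sigma):=\des(\sigma^{-1})$. A letter is a {\em left-to-right maximum} if it exceeds all letters to its left. {\em Right-to-left maxima}, {\em left-to-right minima} and {\em right-to-left minima} are defined likewise. The numbers of these four kinds of {\em records} are $\lma(\sigma)$, $\rma(\sigma)$, $\lmi(\sigma)$ and $\rmi(\sigma)$. We use the same notation for any word with distinct letters.

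\begin{defi}
Fix a boundary condition $(\sigma_0,\sigma_{n+1})\in\{0,\infty\}^2$. An index $i\in[n]$ is a {\bf\em valley} of $\sigma\in\S_n$ if $\sigma_{i-1}>\sigma_i<\sigma_{i+1}$, a {\bf\em peak} if $\sigma_{i-1}<\sigma_i>\sigma_{i+1}$, a {\bf\em double ascent} if $\sigma_{i-1}<\sigma_i<\sigma_{i+1}$, and a {\bf\em double descent} if $\sigma_{i-1}>\sigma_i>\sigma_{i+1}$. We let $\V(\sigma)$, $\da(\sigma)$ and $\dd(\sigma)$ count the valleys, double ascents and double descents. The default boundary condition is $(0,0)$, under which $\sigma$ has $\V(\sigma)+1$ peaks.
\end{defi}

The polynomial $P_n(u_1,u_2,u_3,u_4|\a,\b;q)$ of~\cite{DLP} depends on $u_1$ and $u_2$ only through $w=u_1u_2$, and we abbreviate it to
$$
P_n(w,u_3,u_4):=\sum_{\sigma\in\S_n}w^{\V(\sigma)}u_3^{\da(\sigma)}u_4^{\dd(\sigma)}\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}q^{\inv(\sigma)}.
$$
Its specialization $P_n(xy,x,y)$ is the {\em $q$-Stirling-Eulerian polynomial}
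$$
A_n(x,y|\a,\b;q):=\sum_{\sigma\in\S_n}x^{\asc(\sigma)}y^{\des(\sigma)}\a^{\lma(\sigma)-1}\b^{\rma(\sigma)-1}q^{\inv(\sigma)}.
$$
For $q=1$, the polynomials $A_n$ are due to Carlitz and Scoville~\cite{CS} and the polynomials $P_n$ to Ji~\cite{Ji}. Other $q$-analogs, based on a variant of the major index and on generalized patterns, were studied by Xu and Zeng~\cite{XZ1,XZ2}.

We begin with the zeros. The polynomial $A_n(1,z|\a,\b;q)$ is known to be real-rooted when $q=1$ and $\a,\b>0$ (see Hitczenko and Janson~\cite{HJ}), and when $\a=\b=1$ and $q>0$ (Savage and Visontai~\cite{SV}). The first case uses a differential recurrence that takes no account of inversions. The second builds a permutation from left to right, which does not track right-to-left maxima. For peaks, Warren and Seneta~\cite{WS} treated the case $\a=\b=q=u_3=u_4=1$. Real-rootedness for $\a=\b=u_3=u_4=1$ and all $q>0$ can be deduced from Theorem~\ref{thm:PZ} below and a theorem of Br\"and\'en and Saud Maia Leite~\cite[Theorem~4.4]{BS}.

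Our first result removes all these restrictions. Write $f\prec g$ if $f$ and $g$ have only simple negative zeros, $\deg g-\deg f\in\{0,1\}$, and the zeros $\zeta_i$ of $f$ and $\xi_i$ of $g$ satisfy $\xi_1>\zeta_1>\xi_2>\zeta_2>\cdots$.

\begin{thm}\label{main}
Let $\a,\b,q>0$ and $n\geq1$.
\begin{enumerate}
\item[(i)] As polynomials in $z$, we have $A_n(1,z|\a,\b;q)\prec A_{n+1}(1,z|\a,\b;q)$.
\item[(ii)] For all $u_3,u_4>0$, as polynomials in $w$, we have
$$P_n(w,u_3,u_4)\prec P_{n+1}(w,u_3,u_4).$$
\end{enumerate}
In particular, all these polynomials are real-rooted.
\end{thm}

Thus, if $\sigma\in\S_n$ is drawn with probability proportional to $\a^{\lma(\sigma)}\b^{\rma(\sigma)}q^{\inv(\sigma)}$, then its number of descents and its number of peaks are each distributed as a sum of independent Bernoulli variables. Both laws are therefore log-concave. They are also asymptotically normal whenever their variance tends to infinity, however $\a$, $\b$ and $q$ vary with $n$.

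We turn to the second property. Using a bijection on inversion sequences, Jin obtained the following equidistribution.

\begin{thm}[Jin~\text{\cite[Theorem~5]{Jin}}]\label{thm:Jin}
The quadruples $(\des,\lma,\lmi,\rma)$ and $(\ides,\lma,\lmi,\rma)$ are equidistributed over $\S_n$.
\end{thm}

Reflecting the diagram of a permutation in its antidiagonal exchanges $\des$ with $\ides$ and $\lmi$ with $\rma$, and it preserves $\inv$, $\lma$ and $\rmi$. So Theorem~\ref{thm:Jin} implies the case $q=1$ of the next result.

\begin{thm}\label{two}
For $n\geq1$, we have
$$
A_n(x,y|\a,\b;q)=\sum_{\sigma\in\S_n}x^{\asc(\sigma)}y^{\des(\sigma)}\a^{\lma(\sigma)-1}\b^{\lmi(\sigma)-1}q^{\inv(\sigma)}.
$$
\end{thm}

Theorem~\ref{two} is the first step towards our second main result, which adds both the inversions and the fourth kind of record to Theorem~\ref{thm:Jin}.

\begin{thm}\label{four}
For $n\geq1$, the polynomial
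$$
Z_n:=\sum_{\sigma\in\S_n}x^{\asc(\sigma)}y^{\des(\sigma)}q^{\inv(\sigma)}\a^{\lma(\sigma)}\b^{\rma(\sigma)}\gamma^{\lmi(\sigma)}\delta^{\rmi(\sigma)}
$$
is symmetric in $\a$ and $\delta$, and separately symmetric in $\b$ and $\gamma$. Equivalently,
$$
(\des,\inv,\lma,\rma,\lmi,\rmi)\quad\text{and}\quad(\ides,\inv,\lma,\rma,\lmi,\rmi)
$$
are equidistributed over $\S_n$.
\end{thm}

The symmetries of the square explain only the simultaneous exchange of $\a$ with $\delta$ and $\b$ with $\gamma$. A related symmetry, that of $(\des,\ides,\lma,\lmi,\rma)$ in its last two entries, was conjectured by Jin and Schlosser~\cite{JS}. It does not involve inversions, and we shall see in Section~\ref{Sec:5} that the symmetry of $Z_n$ is lost if $\ides$ is also recorded.

Section~\ref{Sec:2} constructs a Seidel-type triangle for a family of polynomials that interpolates between descents and peaks, and derives Theorem~\ref{main} from it. In Section~\ref{Sec:3} we read Theorem~\ref{two} off the same triangle. Theorem~\ref{four} is proved in Section~\ref{Sec:4}, and Section~\ref{Sec:5} records some limits of these results.

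\section{A Seidel-type triangle and proof of Theorem~\ref{main}}
\label{Sec:2}

\subsection{A Seidel-type triangle}

We use the standard notation $[n]_q!$, $\qbin{n}{k}$ and $\exp_q(t)=\sum_{n\geq0}t^n/[n]_q!$. The {\em $q$-exponential generating function} of a sequence $(f_n)$ is $f(t)=\sum_n f_nt^n/[n]_q!$. Its $q$-derivative
$$
f'(t):=\frac{f(t)-f(qt)}{(1-q)t}=\sum_{n\geq0}f_{n+1}\frac{t^n}{[n]_q!}
$$
obeys the product rule $(fg)'(t)=f'(t)g(t)+f(qt)g'(t)$. For disjoint sets of integers $S$ and $S'$, let $\inv(S,S')$ be the number of pairs $(a,b)\in S\times S'$ with $a>b$. For any set $X$ of $n$ integers, it is classical that
\begin{equation}\label{qbin}
\sum_{S\subseteq X,\ |S|=k}q^{\inv(S,X\setminus S)}=\qbin{n}{k}.
\end{equation}

Give $\sigma\in\S_n$ the weight $w^{\V(\sigma)}u_3^{\da(\sigma)}u_4^{\dd(\sigma)}q^{\inv(\sigma)}$, and form three $q$-exponential generating functions:
\begin{itemize}
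\item $L_\a(t)$, with boundary condition $(0,\infty)$, an extra factor $\a^{\lma(\sigma)}$, and $n\geq0$;
\item $R_\b(t)$, with boundary condition $(\infty,0)$, an extra factor $\b^{\rma(\sigma)}$, and $n\geq0$;
\item $F(t)$, with boundary condition $(\infty,\infty)$ and $n\geq1$.
\end{itemize}

\begin{thm}[Pan and Zeng~\cite{PZ}; see~\text{\cite[Theorem~1.2]{DLP}}]\label{thm:PZ}
If $x+y=u_3+u_4$ and $xy=w$, then
$$
F(t)=xy\,\frac{\exp_q((x-u_4)t)-\exp_q((y-u_4)t)}{x\exp_q((y-u_4)t)-y\exp_q((x-u_4)t)}.
$$
\end{thm}

As in~\cite{DLP}, we split a permutation at its greatest letter, which forms an inversion with each letter to its right. By~\eqref{qbin} this gives
\begin{equation}\label{LR}
L_\a'(t)=\a\big(u_3+F(qt)\big)L_\a(t),\qquad R_\b'(t)=\b\big(u_4+F(t)\big)R_\b(qt)
\end{equation}
and
\begin{equation}\label{H}
H(t):=\sum_{n\geq0}P_{n+1}(w,u_3,u_4)\frac{t^n}{[n]_q!}=L_\a(t)R_\b(qt).
\end{equation}
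The product rule now yields
\begin{equation}\label{qde}
H'(t)=\a\big(u_3+F(qt)\big)H(t)+\b q\big(u_4+F(qt)\big)H(qt).
\end{equation}

\begin{defi}
Let $p$ be a new parameter, and put $\bar p:=1-p$ and $\mu:=x-y$. For $n\geq0$, define
$$
N_n:=P_{n+1}(xy,\ px+\bar py,\ \bar px+py).
$$
Further, put $a_n:=\a p+\b\bar pq^{n+1}$, $b_n:=\a\bar p+\b pq^{n+1}$ and
$$
E_n^-:=x(N_{n+1}-\mu a_nN_n),\qquad E_n^+:=y(N_{n+1}+\mu b_nN_n).
$$
\end{defi}

The polynomial $N_n$ is homogeneous of degree $n$ in $x$ and $y$, because $2\V+\da+\dd=n$ on $\S_{n+1}$. At $p=1$ it equals $A_{n+1}(x,y|\a,\b;q)$. The value $p=1/2$ corresponds to the substitution that Stembridge~\cite{Ste} used to relate peaks to descents.

\begin{lem}\label{lem:match}
For $n\geq0$, we have
$$
\sum_{r=0}^n\qbin{n}{r}(-\bar p\mu q)^rE^-_{n-r}=\sum_{r=0}^n\qbin{n}{r}(p\mu q)^rE^+_{n-r}.
$$
\end{lem}

\begin{proof}
Take $(w,u_3,u_4)=(xy,px+\bar py,\bar px+py)$, so that $x-u_4=u_3-y=p\mu$ and $x-u_3=u_4-y=\bar p\mu$. Let $e_-:=\exp_q(-\bar p\mu qt)$ and $e_+:=\exp_q(p\mu qt)$. Theorem~\ref{thm:PZ} gives
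$$
u_3+F(qt)=\mu\,\frac{pxe_-+\bar pye_+}{xe_--ye_+},\qquad
u_4+F(qt)=\mu\,\frac{\bar pxe_-+pye_+}{xe_--ye_+}.
$$
After clearing the denominator, \eqref{qde} becomes
$$
xe_-\big(H'(t)-\mu\a pH(t)-\mu\b\bar pqH(qt)\big)=ye_+\big(H'(t)+\mu\a\bar pH(t)+\mu\b pqH(qt)\big).
$$
Now compare the coefficients of $t^n/[n]_q!$.
\end{proof}

Lemma~\ref{lem:match} allows us to glue two $q$-Pascal arrays along a common side. Let $g^-_{n,n}:=xN_n$ and $g^+_{n,n}:=yN_n$, and for $0\leq j<n$ let
\begin{align*}
g^-_{n,j}&:=\sum_{r}\qbin{n-1-j}{r}(-\bar p\mu q^{j+1})^rE^-_{n-1-r},\\
g^+_{n,j}&:=\sum_{r}\qbin{n-1-j}{r}(p\mu q^{j+1})^rE^+_{n-1-r}.
\end{align*}
By Lemma~\ref{lem:match}, we have $g^-_{n,0}=g^+_{n,0}$ for $n\geq1$. Consider the two vectors of length $2n+2$
\begin{align*}
\mathbf g_n&:=(g^-_{n,n},\ g^-_{n,n-1},\ldots,g^-_{n,0},\ g^+_{n,0},\ldots,g^+_{n,n-1},\ g^+_{n,n}),\\
\mathbf c_n&:=(a_n,\ \bar pq^n,\ldots,\bar pq,\ pq,\ldots,pq^n,\ b_n),
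\end{align*}
and let $\mathbf h_n$ be their entrywise product. For example, $\mathbf g_0=(x,y)$ and $\mathbf h_0=(a_0x,b_0y)$. As in Seidel's triangle for the Euler numbers, each row is formed from partial sums of the previous one.

\begin{lem}\label{lem:tri}
Write $\mathbf h_n=(h_1,\ldots,h_{2n+2})$, and for $0\leq k\leq 2n+2$ let
$$
s_k:=y(h_1+\cdots+h_k)+x(h_{k+1}+\cdots+h_{2n+2}).
$$
Then $N_{n+1}=h_1+\cdots+h_{2n+2}$ and $\mathbf g_{n+1}=(s_0,\ldots,s_{n+1},s_{n+1},\ldots,s_{2n+2})$.
\end{lem}

\begin{proof}
Since $g^\pm_{n+1,n}=E^\pm_n$, we have
$$
g^-_{n+1,n+1}-g^-_{n+1,n}=\mu a_ng^-_{n,n},\qquad g^+_{n+1,n}-g^+_{n+1,n+1}=\mu b_ng^+_{n,n}.
$$
For $0\leq j<n$, the rule $\qbin{m}{r}=q^r\qbin{m-1}{r}+\qbin{m-1}{r-1}$ with $m=n-j$ gives
$$
g^-_{n+1,j+1}-g^-_{n+1,j}=\mu\bar pq^{j+1}g^-_{n,j},\qquad g^+_{n+1,j}-g^+_{n+1,j+1}=\mu pq^{j+1}g^+_{n,j}.
$$
Delete one of the two equal central entries of $\mathbf g_{n+1}$. What remains starts at $xN_{n+1}$, drops successively by $\mu h_1,\ldots,\mu h_{2n+2}$, and ends at $yN_{n+1}$. Hence $N_{n+1}=\sum_ih_i$, and the entry reached after $k$ steps is $xN_{n+1}-\mu(h_1+\cdots+h_k)=s_k$.
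\end{proof}

\subsection{Proof of Theorem~\ref{main}}

In this subsection $\a,\b,q>0$, $p\in[0,1]$ and $(x,y)=(1,z)$. Then $N_n=N_n(z;p)$ has nonnegative coefficients. The two monotone permutations show that it has degree $n$ and a positive constant term. All entries of $\mathbf c_n$ are nonnegative, and $a_n,b_n>0$.

Recurrences of the shape found in Lemma~\ref{lem:tri} preserve interlacing, by the work of Savage and Visontai~\cite{SV}; see also~\cite[Section~3]{BS}. We need strict interlacing, so we give a direct argument.

\begin{lem}\label{lem:arg}
Let $z\neq0$ have argument $\theta\in(0,\pi)$. Then the entries of $\mathbf g_n$ are nonzero at $z$, and they have arguments $\theta_1\leq\cdots\leq\theta_{2n+2}=\theta_1+\theta$.
\end{lem}

\begin{proof}
This holds for $\mathbf g_0=(1,z)$. Assume it for $\mathbf g_n$, and let $\ell=2n+2$. For $i\in[\ell]$, put $h_{\ell+i}:=zh_i$ and $\theta_{\ell+i}:=\theta_i+\theta$. Then $\theta_1\leq\cdots\leq\theta_{2\ell}$, each $h_i$ is zero or has argument $\theta_i$, and
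$$s_k=h_{k+1}+\cdots+h_{k+\ell}.$$
These summands lie in a sector of angle at most $\theta<\pi$, and one of them, $h_1$ or $h_{\ell+1}$, is nonzero. So $s_k\neq0$, and $s_k$ has an argument $\eta_k\in[\theta_{k+1},\theta_{k+\ell}]$. For $k<\ell$ we have $s_{k+1}=s_k-h_{k+1}+h_{k+\ell+1}$, whence
$$
\frac{\operatorname{Im}(\overline{s_k}\,s_{k+1})}{|s_k|}=|h_{k+1}|\sin(\eta_k-\theta_{k+1})+|h_{k+\ell+1}|\sin(\theta_{k+\ell+1}-\eta_k)\geq0.
$$
Both $\eta_k$ and $\eta_{k+1}$ lie in $[\theta_{k+1},\theta_{k+1}+\theta]$, so $\eta_k\leq\eta_{k+1}$. Finally, $s_\ell=zs_0$ gives $\eta_\ell=\eta_0+\theta$.
\end{proof}

\begin{lem}\label{lem:N}
For $p\in[0,1]$ and $n\geq0$, we have $N_n\prec N_{n+1}$.
\end{lem}

\begin{proof}
We first show that the entries of $\mathbf h_n$ have no common zero $\zeta<0$. If they had one, then all entries of $\mathbf g_n$ would vanish at $\zeta$. This is clear for $0<p<1$, when $\mathbf c_n$ is positive. For $p=1$, the entries of weight zero are the $g^-_{n,j}$ with $j<n$. They all equal $E^-_{n-1}=g^-_{n,0}=g^+_{n,0}$, and $g^+_{n,0}$ has positive weight. The case $p=0$ is symmetric. If $n\geq1$, taking consecutive differences in $\mathbf g_n$ shows that $(1-\zeta)\mathbf h_{n-1}$ vanishes at $\zeta$. Continuing downwards, we reach the contradiction $\mathbf g_0=(1,\zeta)=(0,0)$.

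Now suppose, by induction, that $N_n$ has simple negative zeros $\zeta_1,\ldots,\zeta_n$. The first entry of $\mathbf g_n$ is $N_n$. So by Lemma~\ref{lem:arg}, each quotient $h_i/N_n$ has nonnegative imaginary part in the upper half-plane, and its residue at $\zeta_k$ is therefore at most $0$. By the first paragraph, this residue is negative for some $i$. Summing over $i$, we obtain
$$
\frac{N_{n+1}}{N_n}=cz+c'+\sum_{k=1}^n\frac{r_k}{z-\zeta_k}\qquad\text{with $c>0$, $c'\in\mathbb R$ and all $r_k<0$.}
$$
This function increases from $-\infty$ to $+\infty$ on each of the $n+1$ intervals into which the $\zeta_k$ cut the real line. So $N_{n+1}$ has one zero in each interval. These zeros are negative, since $N_{n+1}>0$ on $[0,\infty)$.
\end{proof}

Descents correspond to a single value of $p$. To reach peaks with $u_3\neq u_4$, we let $p$ move with $z$.

\begin{proof}[{\bf Proof of Theorem~\ref{main}}]
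Part (i) is the case $p=1$ of Lemma~\ref{lem:N}. For (ii), let $u:=u_3+u_4$ and
$$
p(z):=\frac{u_3-zu_4}{u(1-z)},\qquad\text{so that}\qquad 1-p(z)=\frac{u_4-zu_3}{u(1-z)}.
$$
For $z\in[-1,0]$ we have $0<p(z)<1$, and $p(-1)=1/2$. With $x=u/(1+z)$, $y=zx$ and $p=p(z)$, one finds $px+\bar py=u_3$ and $\bar px+py=u_4$. By homogeneity,
\begin{equation}\label{subst}
P_{n+1}\Big(\frac{u^2z}{(1+z)^2},u_3,u_4\Big)=\Big(\frac{u}{1+z}\Big)^nN_n(z;p(z)).
\end{equation}
The map $z\mapsto u^2z/(1+z)^2$ is an increasing bijection from $(-1,0)$ onto $(-\infty,0)$.

Let $0>\zeta_{n,1}(p)>\cdots>\zeta_{n,n}(p)$ be the zeros of $N_n(z;p)$, which depend continuously on $p\in[0,1]$. The polynomial $N_n(z;1/2)$ is palindromic, so $\zeta_{n,i}(1/2)\,\zeta_{n,n+1-i}(1/2)=1$. Hence $\zeta_{n,i}(1/2)>-1$ for $1\leq i\leq\lfloor n/2\rfloor$. For these $i$, the continuous function
$$
d_{n,i}(z):=z-\zeta_{n,i}(p(z))
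$$
is negative at $z=-1$ and positive at $z=0$, so it has a zero $z_{n,i}\in(-1,0)$. Two such functions with different $i$ have no common zero, because the zeros of $N_n$ are simple.

By~\eqref{subst}, we have found $\lfloor n/2\rfloor$ distinct negative zeros of $P_{n+1}(w,u_3,u_4)$. This polynomial has degree $\lfloor n/2\rfloor$, so there are no others. In particular, $d_{n,i}$ is negative on $[-1,z_{n,i})$ and positive on $(z_{n,i},0]$. Lemma~\ref{lem:N} gives $d_{n+1,i}<d_{n,i}<d_{n+1,i+1}$ on $[-1,0]$. Therefore $z_{n+1,i}>z_{n,i}>z_{n+1,i+1}$ whenever these numbers are defined, which is the required interlacing.
\end{proof}

\section{A new interpretation of the $q$-Stirling-Eulerian polynomials}
\label{Sec:3}

At $p=1$ the triangle of Lemma~\ref{lem:tri} counts permutations by their last letter. The records that appear are not the pair we started from.

\begin{proof}[{\bf Proof of Theorem~\ref{two}}]
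The case $n=1$ is trivial. Let $p=1$, so that
$$\mathbf c_n=(\a,0,\ldots,0,q,\ldots,q^n,\b q^{n+1}).$$
Denote the entries $h_1,h_{n+2},h_{n+3},\ldots,h_{2n+2}$ of $\mathbf h_n$ by $f_{n,0},\ldots,f_{n,n+1}$; the other entries are zero. Then $(f_{0,0},f_{0,1})=(\a x,\b qy)$. Lemma~\ref{lem:tri} gives $A_{n+2}(x,y|\a,\b;q)=\sum_jf_{n,j}$ and
\begin{equation}\label{last}
f_{n+1,j}=c_jq^j\Big(y\sum_{k<j}f_{n,k}+x\sum_{k\geq j}f_{n,k}\Big)\qquad(0\leq j\leq n+2),
\end{equation}
where $c_0=\a$, $c_{n+2}=\b$ and $c_j=1$ otherwise.

We claim that $f_{n,j}$ is the sum of $x^{\asc(\sigma)}y^{\des(\sigma)}\a^{\lma(\sigma)-1}\b^{\lmi(\sigma)-1}q^{\inv(\sigma)}$ over all $\sigma\in\S_{n+2}$ whose last letter is smaller than exactly $j$ letters. This holds for $n=0$. Take a permutation counted by $f_{n,k}$ and append a letter that is smaller than exactly $j$ of its letters. This creates $j$ inversions, and it creates a descent if and only if $k<j$. The new letter is a left-to-right maximum only for $j=0$, and a left-to-right minimum only for $j=n+2$. So these sums also satisfy~\eqref{last}. This proves the claim, and summing over $j$ gives the theorem.
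\end{proof}

\section{Combinatorics of the four kinds of records}
\label{Sec:4}

To prove Theorem~\ref{four}, we cut a permutation at its least and greatest letters. Theorem~\ref{two} will separate $\b$ and $\gamma$ from the other two record weights. What is left is a sum over triples of words, whose symmetry we establish first.

The {\em reverse-complement} map $\sigma\mapsto(n+1-\sigma_n)\cdots(n+1-\sigma_1)$ preserves $\asc$, $\des$ and $\inv$, exchanges $\lma$ with $\rmi$, and exchanges $\lmi$ with $\rma$. For a word $\tau$ of length $m\geq0$, let
$$\omega(\tau):=x^{m-\des(\tau)}y^{\des(\tau)}.$$
From now on $(w,u_3,u_4)=(xy,x,y)$. Then $L_\a$ counts permutations with weight $\omega(\tau)\a^{\lma(\tau)}q^{\inv(\tau)}$, and $F=y(L_1-1)$. Define
\begin{gather*}
U(t):=L_1(t),\qquad\phi(t):=x+F(t)=\mu+yU(t),\qquad\psi(t):=\phi(qt),\\
\chi(t):=\psi(t)U(t)/U(qt),\qquad\eps:=(1-q)t.
\end{gather*}
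None of these series involves a record weight. By~\eqref{LR},
\begin{equation}\label{Leq}
L_\a'=\a\psi L_\a,\qquad\text{that is,}\qquad L_\a(qt)=(1-\a\eps\psi)L_\a(t).
\end{equation}
The case $\a=1$ gives
\begin{equation}\label{chi}
\chi(1-\eps\psi)=\psi\qquad\text{and}\qquad\phi'=y\psi U=\chi(\psi-\mu).
\end{equation}

\begin{defi}
Let $X$ be a finite set of positive integers and let $i,j\geq0$. An {\bf\em$(i,j)$-triple} on $X$ is a triple $(\lambda,\pi,\rho)$ of possibly empty words such that $\lambda\pi\rho$ is a permutation of $X$, all letters of $\lambda$ are at most $i$, and all letters of $\rho$ exceed $j$. Its weight is
$$
q^{\inv(\lambda\pi\rho)}\,\omega(\lambda)\omega(\pi)\omega(\rho)\,\a^{\lma(\lambda)+\lma_{>i}(\pi)}\,\delta^{\rmi(\rho)+\rmi_{\leq j}(\pi)},
$$
where $\lma_{>i}$ counts the left-to-right maxima that exceed $i$, and $\rmi_{\leq j}$ counts the right-to-left minima that are at most $j$. Let $K_{i,j}(X)$ be the total weight of the $(i,j)$-triples on $X$, and let $G_{i,j}(X)$ be the total weight of those with $\lambda$ empty.
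\end{defi}

\begin{lem}\label{lem:rec}
Let $0\leq i<n$ and $j\geq1$. Then $K_{i+1,j}([n])-K_{i,j}([n])$ is a linear combination of the polynomials $K_{i,j}(X)$ and $K_{i+1,j}(X)$ with $X\subsetneq[n]$, with coefficients that are symmetric in $\a$ and $\delta$.
\end{lem}

\begin{proof}
We drop $j$ from the notation, and put $s:=i+1$ and $B:=\{s+1,\ldots,n\}$. Since $j\geq1$, the letter $1$ never lies in $\rho$, and it contributes a factor $\delta$ when it lies in $\pi$. For $X\subseteq[n]$, the sums $G_{i+1}(X)$ and $G_i(X)$ run over the same triples, and
\begin{equation}\label{T}
G_{i+1}(X)-G_i(X)=(1-\a)T(X),
\end{equation}
where $T(X)$ is the part of $G_{i+1}(X)$ in which $s$ is a left-to-right maximum of $\pi$. In particular, $G_{i+1}(X)=G_i(X)$ if $s\notin X$.

Suppose first that $i=0$. Then $K_0=G_0$, $T([n])=x\delta K_0(B)$ and $K_1([n])=G_1([n])+x\a K_0(B)$. Hence
$$
K_1([n])-K_0([n])=x(\a+\delta-\a\delta)K_0(B),
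$$
as required.

Now let $i\geq1$ and $I:=\{2,\ldots,i\}$. We let a series $f(t)=\sum_rf_rt^r/[r]_q!$ act on a function $\Gamma$, defined on the subsets of $I$, by
$$
(f\Gamma)(X):=\sum_{S\subseteq X}f_{|S|}\,q^{\inv(S,X\setminus S)}\,\Gamma(X\setminus S).
$$
All coefficients and values lie in $\mathbb Q(x,y,q,\a,\delta)$. By~\eqref{qbin} we have $f(g\Gamma)=(fg)\Gamma$, so these functions form a module over the ring of power series in $t$. For $\Gamma\in\{G,K\}$ and $X\subseteq I$, define
\begin{align*}
\Gamma^0(X)&:=\Gamma_i(X\cup B),&\dot\Gamma^0(X)&:=q^{-|X|}(\Gamma_{i+1}-\Gamma_i)(X\cup B\cup\{s\}),\\
\Gamma^1(X)&:=\Gamma_i(X\cup B\cup\{1\}),&\dot\Gamma^1(X)&:=q^{-|X|-1}(\Gamma_{i+1}-\Gamma_i)(X\cup B\cup\{1,s\}).
\end{align*}
We shall prove that
\begin{equation}\label{key}
\dot K^1=\frac{\phi}{q}\Big(\a+\delta-\a\delta\frac{\eps\phi}{q}\Big)\dot K^0+\chi K^1-\Big(\a\delta\frac{\phi^2}{q}+(\a+\delta-\a\delta)\mu\chi\Big)K^0.
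\end{equation}
The lemma follows by evaluating~\eqref{key} at $X=I$.

\medskip\noindent{\em Step 1: a relation for $G$.}
Put $T^0(X):=q^{-|X|}T(X\cup B\cup\{s\})$ and $T^1(X):=q^{-|X|-1}T(X\cup B\cup\{1,s\})$. Let $J(X)$ be the part of $G^1(X)$ in which $\pi$ begins with a letter of $B$. A triple counted by $T^1(X)$ has one of two forms, where in both cases $\tau$ is a word on some set $S\subseteq X$ and contains no right-to-left minimum of $\pi$.
\begin{itemize}
\item $\pi=\tau\,1\,\tilde\pi$ with $s$ in $\tilde\pi$. The ratio $\omega(\pi)/\omega(\tilde\pi)$ is $x$ if $\tau$ is empty, and $y\omega(\tau)$ otherwise. The letter $1$ has weight $\delta$ and lies in $|S|$ inversions. These triples contribute $q^{-1}\delta\phi\,T^0$.
\item $\pi=\tau\,s\,\tilde\pi$ with $1$ in $\tilde\pi$. The ratio $\omega(\pi)/\omega(\tilde\pi)$ is $x\omega(\tau)$ if $\tilde\pi$ begins with a letter of $B$, and $y\omega(\tau)$ otherwise. There are $|S|$ inversions between $\tau$ and $1$, and $|X\setminus S|+1$ inversions involving $s$; together they cancel the factor $q^{-|X|-1}$. These triples contribute $U(t)(yG^1+\mu J)$.
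\end{itemize}
Thus
$$
T^1=q^{-1}\delta\phi\,T^0+U(t)(yG^1+\mu J).
$$
In a triple counted by $G^1(X)$, the first letter of $\pi$ outside $X$ is either $1$ or a letter of $B$. Each letter before it forms an inversion with $1$. So in the same way we get
$$
G^1=\delta\psi\,G^0+U(qt)J.
$$
Eliminate $J$ using $yU(qt)+\mu=\psi$, and multiply by $1-\a$. By~\eqref{T}, the result is
\begin{equation}\label{Grel}
\dot G^1=q^{-1}\delta\phi\,\dot G^0+(1-\a)\chi\,(G^1-\mu\delta G^0).
\end{equation}

\medskip\noindent{\em Step 2: from $G$ to $K$.}
Write $L=L_\a$. Let $S$ be the set of letters of $\lambda$ that lie in $X$, and sort the triples according to which of $1$ and $s$ belong to $\lambda$. If $1$ is present but not in $\lambda$, it forms an inversion with each letter of $\lambda$. If $s$ is in $\lambda$, it forms an inversion with each letter of $X\setminus S$; this case occurs in $K_{i+1}$ but not in $K_i$. We obtain
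\begin{align*}
K^0&=L(t)G^0,\\
K^1&=L(qt)G^1+L'(t)G^0,\\
\dot K^0&=L(t/q)\dot G^0+L'(t/q)G^0,\\
\dot K^1&=L(t)\dot G^1+q^{-1}L'(t/q)\dot G^0+L'(t)G^1+q^{-1}L''(t/q)G^0.
\end{align*}
The four terms in the last line correspond to $\lambda$ containing neither letter, only $1$, only $s$, and both. By~\eqref{Leq} we have $L'(t/q)=\a\phi L(t/q)$, and the $q$-derivative of this identity is
$$
q^{-1}L''(t/q)=\a\phi'L(t)+q^{-1}\a\phi L'(t/q).
$$
Hence $\dot K^1=q^{-1}\a\phi\dot K^0+L(t)(\dot G^1+\a\psi G^1+\a\phi'G^0)$. Substituting~\eqref{Grel} gives
\begin{equation}\label{almost}
\begin{split}
\dot K^1={}&q^{-1}\a\phi\,\dot K^0+q^{-1}\delta\phi\,L\dot G^0+\big((1-\a)\chi+\a\psi\big)LG^1\\
&+\big(\a\phi'-(1-\a)\delta\mu\chi\big)K^0.
\end{split}
\end{equation}
By~\eqref{Leq} and~\eqref{chi}, we have $L(t)=(1-\a\eps\phi/q)L(t/q)$ and $(1-\a)\chi+\a\psi=\chi(1-\a\eps\psi)$. The formulas for $\dot K^0$ and $K^1$ therefore yield
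\begin{align*}
L\dot G^0&=(1-\a\eps\phi/q)\dot K^0-\a\phi K^0,\\
\big((1-\a)\chi+\a\psi\big)LG^1&=\chi\,(K^1-\a\psi K^0).
\end{align*}
Inserting these two expressions and $\phi'=\chi(\psi-\mu)$ into~\eqref{almost} gives~\eqref{key}.
\end{proof}

\begin{lem}\label{lem:K}
Every $K_{i,j}(X)$ is symmetric in $\a$ and $\delta$.
\end{lem}

\begin{proof}
We use induction on $n=|X|$, the case $n=0$ being trivial. After relabeling, we may assume that $X=[n]$ and $0\leq i,j\leq n$. Call $(i,j)$ {\em good} if $K_{i,j}([n])$ is symmetric. We have two rules.
\begin{enumerate}
\item[(a)] For fixed $j\geq1$, if one pair $(i,j)$ is good, then all are. This follows from Lemma~\ref{lem:rec} and the induction hypothesis.
\item[(b)] Exchanging $\a$ and $\delta$ turns $K_{i,j}([n])$ into $K_{n-j,n-i}([n])$. This follows by applying the reverse-complement map to $\lambda\pi\rho$.
\end{enumerate}
By (b), the pair $(0,n)$ is good. Then all $(i,n)$ are good by (a), and all $(0,j)$ by (b). Next, all $(i,j)$ with $j\geq1$ are good by (a), and all $(i,j)$ with $i<n$ by (b). Only $(n,0)$ remains. But $K_{n,0}([n])$ is the coefficient of $t^n/[n]_q!$ in $L_\a(t)L_1(t)L_\delta(t)$, which is symmetric.
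\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{four}}]
Let $n\geq2$, and let $Z_n^+$ be the part of $Z_n$ in which $1$ precedes $n$. It suffices to show that $Z_n^+$ is symmetric in $\a$ and $\delta$. Indeed, the reverse-complement map then shows that $Z_n^+$ is symmetric in $\b$ and $\gamma$. By reversal, $Z_n-Z_n^+$ is obtained from $Z_n^+$ by the substitutions $x\leftrightarrow y$, $\a\leftrightarrow\b$, $\gamma\leftrightarrow\delta$, $q\mapsto1/q$, followed by multiplication by $q^{\binom n2}$. So it has both symmetries too.

Write $\sigma=\kappa\,1\,\pi\,n\,\kappa'$. Let $i$ be the greatest letter of $\kappa1$, and let $j$ be the least letter of $n\kappa'$. Then
\begin{align*}
\lma(\sigma)&=\lma(\kappa1)+\lma_{>i}(\pi)+1,&\lmi(\sigma)&=\lmi(\kappa1),\\
\rmi(\sigma)&=\rmi(n\kappa')+\rmi_{\leq j}(\pi)+1,&\rma(\sigma)&=\rma(n\kappa'),
\end{align*}
and the ascents and descents of $1\pi n$ have weight $x\omega(\pi)$.

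Fix the set $C$ of letters of $\kappa$, and let $W$ be the sum of $x^{\asc}y^{\des}q^{\inv}\a^{\lma}\gamma^{\lmi}$ over all the words $\kappa1$. If $C$ is empty, then $W=\a\gamma$. Otherwise Theorem~\ref{two} gives
$$W=\a\gamma^2yq^{|C|}A_{|C|}(x,y|\a,\gamma;q).$$
By~\eqref{H} and~\eqref{qbin}, the last factor is a sum over the ways to split $C\setminus\{i\}$ into a part counted by $R_\gamma(qt)$ and a part $S$ counted by $L_\a(t)$. Put $D:=C\setminus S$, and note that $\inv(D,S)=\inv(D\setminus\{i\},S)+|S|$. In both cases we arrive at
\begin{equation}\label{prefix}
W=\a\sum_{(D,S)}r_{|D|}(\gamma)\,q^{\inv(D,S)}\sum_{\lambda}\omega(\lambda)\a^{\lma(\lambda)}q^{\inv(\lambda)}.
\end{equation}
Here $(D,S)$ runs over the decompositions $C=D\sqcup S$ with $\max(D\cup\{1\})=i$, and $\lambda$ runs over the permutations of $S$. The coefficients are $r_0(\gamma)=\gamma$ and $r_k(\gamma)=\gamma^2yq^{2k-1}R_{\gamma,k-1}$ for $k\geq1$, where $R_{\gamma,m}$ is the coefficient of $t^m/[m]_q!$ in $R_\gamma(t)$.

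The reverse-complement map gives the mirror image of~\eqref{prefix} for the words $n\kappa'$. There $(\delta,\b)$ replaces $(\a,\gamma)$, a set $D'$ with $\min(D'\cup\{n\})=j$ replaces $D$, and a word $\rho$ with letters greater than $j$, weighted by its right-to-left minima, replaces $\lambda$. For fixed $D$ and $D'$, the triple $(\lambda,\pi,\rho)$ is then an arbitrary $(i,j)$-triple on the remaining letters. Collecting all the factors, we find
$$
Z_n^+=x\a^2\delta^2\sum_{(D,X,D')}r_{|D|}(\gamma)\,r_{|D'|}(\b)\,q^{\inv(D,X\cup D')+\inv(X,D')}K_{i,j}(X),
$$
summed over all decompositions $\{2,\ldots,n-1\}=D\sqcup X\sqcup D'$, with $i=\max(D\cup\{1\})$ and $j=\min(D'\cup\{n\})$. By Lemma~\ref{lem:K}, every term is symmetric in $\a$ and $\delta$.

The two forms of the theorem are equivalent because $\sigma\mapsto\sigma^{-1}$ exchanges $\des$ with $\ides$ and $\lma$ with $\rmi$, while preserving $\inv$, $\lmi$ and $\rma$.
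\end{proof}

\section{Concluding remarks}
\label{Sec:5}

The four kinds of records belong to the four corners of the diagram of a permutation. By Theorem~\ref{two} and the reverse-complement map, Theorem~\ref{main}(i) holds for any two adjacent corners. It fails for opposite corners, since
$$
\sum_{\sigma\in\S_3}z^{\des(\sigma)}\,4^{\inv(\sigma)}\,8^{\lma(\sigma)+\rmi(\sigma)-2}=64(z^2+12z+64)
$$
has nonreal zeros; reversal gives an example for $\lmi$ and $\rma$. So weighting inversions and a set of record statistics gives real-rooted descent polynomials, for all $n$ and all positive weights, exactly when the set contains no two opposite corners.

Theorem~\ref{four} cannot be refined so as to exchange $\des$ and $\ides$. Among the permutations in $\S_7$ with $(\lma,\rma,\lmi,\rmi)=(3,3,2,2)$, those with $(\des,\ides)=(4,2)$ are
$$
3164752,\qquad 3641752,\qquad 5163742,
$$
with $9$, $11$ and $11$ inversions. Those with $(\des,\ides)=(2,4)$ are their reversals, with $12$, $10$ and $10$ inversions. A bijection proving Theorem~\ref{four} must therefore send $\des$ to $\ides$ without always sending $\ides$ to $\des$. We do not know an explicit one.

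Finally, our proof of Theorem~\ref{main}(ii) depends on the factorization~\eqref{H}, and hence on the boundary condition $(0,0)$. We leave open whether the same conclusion holds for the boundary condition $(\infty,\infty)$, which defines the variation $\tilde P_n$ considered at the end of~\cite{DLP}.

\end{document}
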